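# An Asymptotically Optimal Mistake Bound for Online Classification with Probability Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

The confidence of a Gaussian mixture classifier is the difference between its two posterior class probabilities. Existing mistake bounds for online classifiers with limited memory do not use this quantity. They use the margin of a single function in a kernel space, which can be exponentially smaller. We prove a mistake bound in terms of the probability margin itself, for a deterministic algorithm with a fixed budget. If a mixture whose log-components have total norm $U$ has probability margin $\rho$, the algorithm makes at most $(1+O(\sqrt\rho))\,U^2/(2\rho^2)$ mistakes. On nonseparable data it satisfies the corresponding Perceptron bound with the hinge loss. When the number of components in each class is known, no further factor depends on that number, the dimension or the horizon. The leading constant is optimal already for two components. The bound contains that of Chi, He and Zhang (2011) as a limiting case, without its term quadratic in the number of kernels. On some Gaussian mixtures it is exponentially smaller than the norm-and-hinge-loss bound of every kernel.

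**Keywords:** Online classification, probability margin, mistake bounds, Gaussian mixture models, budget algorithms

## 1. Introduction

Suppose that a kernel is bounded by $X^2$ and that a function $g$ in its Hilbert space separates the data with margin $\rho'$. Then the kernel Perceptron makes at most $X^2\|g\|^2/\rho'^2$ mistakes (Novikoff, 1962; Aizerman et al., 1964). On nonseparable data the hinge loss $L'$ of $g$ enters the bound, and the set of stored examples grows without limit.

Several algorithms control this growth. The Forgetron (Dekel et al., 2008) and the Randomized Budget Perceptron (Cavallanti et al., 2007) keep at most $B$ examples, and the Projectron (Orabona et al., 2008) projects onto the stored ones. The strongest bound of this type that we know is that of the Ahpatron (Liao et al., 2024). For $X=\rho'=1$ and $\|g\|\le G\le\sqrt B/4$, it is $L'+O(GL'/\sqrt B+G\sqrt B)$.

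Chi et al. (2011) summarize the data by a Gaussian mixture with labelled components. Their main result, Theorem 3, bounds the number of margin errors of their algorithm NOCApm by

$$
\frac{G^2+2L'+\frac{2\rho_0}{1-\tau}}{2\rho'-X^2}+\frac{2K_{\max}W(G+K_{\max}W+2W)}{2\rho'-X^2}. \tag{1}
$$

Here $K_{\max}$ is the number of components created, $W$ bounds their norms, and $\rho_0,\tau$ describe a decaying margin threshold. Their classifier is motivated by the posterior difference $P_+-P_-$, but its denominator is dropped before the analysis. Thus (1), like the other bounds above, concerns the margin of a single kernel function.

With the denominator retained, the hinge loss is no longer convex in the parameters, and the learner is not told which component explains an example. General complexity bounds apply, but they lose factors in the number $K$ of components or in the horizon $T$. The sequential contraction lemma of Rakhlin et al. (2015) gives regret of order $\sqrt T\log^{3/2}T$ times the sum of the component norms. That sum can be $\sqrt K$ times their Euclidean total $U$. In the batch setting, Lei et al. (2019) reduce the loss to logarithmic factors, and Attias and Kontorovich (2024) bound the fat-shattering dimension by $O(U^2\log K/\rho^2)$ for prescribed component norms.

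We show that none of these factors is needed for the probability margin, and that asymptotically not even a constant factor is lost. Let $L$ be the hinge loss of a mixture of norm at most $U$ at probability margin $\rho$. For a parameter $\epsilon\in(0,1)$, our algorithm stores at most $B$ examples and makes at most

$$
\frac{L/\rho+H/(4\epsilon)}{1-\epsilon-H/(4\epsilon B)},\qquad H=\bigl(1+O(\sqrt\rho)\bigr)\frac{U^2}{2\rho^2},
$$

mistakes, provided the denominator is positive (Theorem 6). For two components this is essentially the classical Perceptron bound. The new statement is that it holds for any number of components. If only an upper bound $K$ on that number is known, $2\sqrt\rho\ln(K+1)$ is added to $U^2$. The running time is exponential in $U^2$. A polynomial dependence would give an efficient algorithm for learning DNF formulas.

The algorithm takes a weighted vote of random mixtures with complex parameters. Several ingredients are borrowed:

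- weighted majority voting (Littlestone and Warmuth, 1994), with the linear update of Cesa-Bianchi et al. (2007);
- comparison with a shifted Gaussian prior (Kakade and Ng, 2004);
- chaining of forecasters (Cesa-Bianchi and Lugosi, 1999; Gaillard and Gerchinovitz, 2015) and of Gaussian perturbations (Appert and Catoni, 2021);
- imaginary noise as a way to cancel the bias of real noise (Stefanski, 1989);
- the expected logarithm of an average of weights as a potential (Burda et al., 2016).

The main new step is Lemma 4. Uniformly in $K$, the complex perturbation of the posterior has exponentially small bias, exponentially small increments between scales, and to first order at most the variance of the two-component case.

Section 2 defines the model and the algorithm. Section 3 analyzes memory, time and mistakes. Section 4 compares the bound with a lower bound and with kernel bounds, and Section 5 discusses its limitations.

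## 2. The CMV algorithm

In round $t$ the learner sees $\mathbf x_t$, predicts a sign, and then sees $y_t\in\{-1,1\}$. The sequence may be chosen adaptively. The Complex Mixture Vote (CMV) algorithm is driven by margin errors. It uses the decaying threshold of Chi et al. (2011), so that the two bounds can be compared term by term.

### 2.1. The Problem Setting

Let $\kappa$ be a positive semidefinite kernel with $\kappa(\mathbf x,\mathbf x)\le X^2$, and let $\mathcal H$ be its reproducing kernel Hilbert space. A *mixture* $\Theta=(z,w)$ consists of labels $z\in\{-1,1\}^K$ and functions $w_1,\dots,w_K\in\mathcal H$. Its $k$-th weighted component is $p_0(\mathbf x)e^{w_k(\mathbf x)}$, where $p_0>0$ is an arbitrary common factor. The difference of the posterior class probabilities is

$$
g_\Theta(\mathbf x)=P_+(\mathbf x)-P_-(\mathbf x)=F_z(w(\mathbf x)),\qquad F_z(u)=\frac{\sum_k z_ke^{u_k}}{\sum_k e^{u_k}}.
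$$

We call $y\,g_\Theta(\mathbf x)$ the *probability margin* of $(\mathbf x,y)$, and we put

$$
\|\Theta\|^2=X^2\sum_k\|w_k\|_{\mathcal H}^2 .
$$

The logarithm of $\pi_k\mathcal N(\mathbf x|\boldsymbol\mu_k,\boldsymbol\Sigma_k)$ is quadratic in $\mathbf x$. Hence, on a bounded subset of $\mathbb R^D$, the kernel $1+\langle\mathbf x,\mathbf x'\rangle+\langle\mathbf x,\mathbf x'\rangle^2$ covers all Gaussian mixtures, with arbitrary weights, means and full covariances.

The model also covers ordinary kernel hypotheses, including those of the probability product kernel used in (1).

**Lemma 1 (Kernel hypotheses as mixtures)** *Let $g\in\mathcal H$, $\rho'>0$ and $0<\rho<1$. Put $c=\operatorname{artanh}(\rho)/\rho$ and $s=c\rho/\rho'$. The mixture with $z=(1,-1)$ and $w=(sg,-sg)$ satisfies*

$$
\frac{\|\Theta\|^2}{2\rho^2}=c^2\frac{X^2\|g\|^2}{\rho'^2},\qquad
\frac{(\rho-yg_\Theta(\mathbf x))_+}{\rho}\le c\,\frac{(\rho'-yg(\mathbf x))_+}{\rho'}.
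$$

**Proof** We have $\|\Theta\|^2=2s^2X^2\|g\|^2$, $g_\Theta=\tanh(sg)$ and $\rho=\tanh(s\rho')$. The function $\tanh$ is odd, increasing and 1-Lipschitz. ∎

The learner is given a norm bound $U>0$ and a finite set $\mathcal Z$ of label vectors of length at most $K$. A mixture is *admissible* if $z\in\mathcal Z$ and $\|\Theta\|\le U$. The order of the components is irrelevant. So $|\mathcal Z|=1$ suffices when the number of components in each class is known, and $|\mathcal Z|\le(K+1)^2$ suffices for all mixtures with at most $K$ components.

### 2.2. The Updating Rule

Fix a margin $\rho\in(0,1]$, a learning parameter $\epsilon\in(0,1)$ and an accuracy $\delta\in[\sqrt\rho,1]$. For levels $j=0,1,\dots$ define

$$
\sigma_j=\frac{2^{-j}\delta}{800},\qquad \nu_j=e^{-1/(400\sigma_j)}=e^{-2^{j+1}/\delta},
$$

$$
\gamma_0=\frac{2\epsilon\rho}{\sigma_0+26\delta^2},\qquad
\gamma_j=\frac{4^j\gamma_0}{\delta}\ \ (j\ge1),\qquad
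\frac1{\eta_j}=8+\frac1{2\gamma_j}.
$$

Let $\beta=\gamma_0\delta^2$, let $J$ be the least $j\ge 0$ with $\nu_j\le\beta$, and let

$$
N=\Bigl\lceil 64(J+1)^2\beta^{-2}\,|\mathcal Z|\,e^{U^2/\sigma_J}\Bigr\rceil .
$$

From $\rho\le\delta^2\le1$ and the minimality of $J$ we obtain

$$
\frac{\gamma_0\sigma_0}{2}+13\beta=\epsilon\rho,\qquad \gamma_0\le\frac1{13},\qquad \gamma_0\rho\le\beta, \tag{2}
$$

$$
\beta\ge\frac{\epsilon\rho^{3/2}}{14},\qquad
\frac1{\sigma_J}\le800\max\Bigl\{\frac1\delta,\ \ln\frac1\beta\Bigr\}. \tag{3}
$$

**Votes.** A *noise of variance $\sigma$* is a complex vector whose real and imaginary coordinates are all independent $\mathcal N(0,\sigma)$ variables. For a complex vector $v$, let $\tilde F_z(v)$ be the real part of $F_z(v)$ clipped to $[-2,2]$. Set it to zero where the denominator vanishes.

The level-0 vote at $(z,v)$ is $\tilde F_z(v)$. For $j\ge1$, the level-$j$ vote is

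$$
\tilde F_z(v)-\frac1{n_j}\sum_{l=1}^{n_j}\tilde F_z(v+\omega^l),\qquad n_j=\lceil1/\nu_j\rceil,
$$

where the $\omega^l$ are fresh independent noises of variance $\sigma_j$. Every vote lies in $[-4,4]$.

**Particles.** For instances $\mathbf x_1,\dots,\mathbf x_m$, let $\Omega$ be the matrix $(\kappa(\mathbf x_i,\mathbf x_l)/X^2)_{i,l}$ with its diagonal raised to 1. It is positive semidefinite. A level-$j$ particle is drawn as follows.

1. Choose $z$ uniformly from $\mathcal Z$.
2. Independently for each component $k$, draw the real part and the imaginary part of $(v_{1k},\dots,v_{mk})$ independently from $\mathcal N(0,\sigma_j\Omega)$.
3. Let $Y_i$ be a level-$j$ vote at $(z,v_i)$, where $v_i=(v_{ik})_k$.

The law of $(Y_1,\dots,Y_i)$ depends only on the first $i$ instances. The weight of the particle after $i$ examples is

$$
\Phi_i=\prod_{l\le i}(1+\eta_jy_lY_l).
$$

It is positive because $\eta_j\le1/8$.

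**Hypothesis.** Let the working set be the list $A=((\mathbf x_1,y_1),\dots,(\mathbf x_m,y_m))$, and put $\mathbf x_{m+1}=\mathbf x$. Define

$$
f_A(\mathbf x)=\sum_{j=0}^J\mathbb E_j\left[\frac{\sum_{n=1}^N\Phi_m^{n}\,Y_{m+1}^{n}}{\sum_{n=1}^N\Phi_m^{n}}\right], \tag{4}
$$

where $\mathbb E_j$ is the expectation over $N$ independent level-$j$ particles, indexed by the superscript $n$. Thus $f_A$ is a deterministic function of $A$.

**Algorithm 1** The CMV Algorithm

> **Input:** $U,\mathcal Z,\rho,\epsilon,\delta$; a budget $B\in\{1,2,\dots\}\cup\{\infty\}$; $\rho_0\ge0$ and $0<\tau<1$
> **Initialization:** $A\leftarrow\emptyset$, $\theta\leftarrow\rho_0$
> **for** $t=1,2,\dots$ **do**
> &emsp;Receive $\mathbf x_t$ and compute any $s_t$ with $|s_t-f_A(\mathbf x_t)|\le\beta$
> &emsp;Predict $\operatorname{sign}(s_t)$ and receive $y_t$
> &emsp;**if** $y_ts_t\le\theta$ (a margin error) **then**
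> &emsp;&emsp;Append $(\mathbf x_t,y_t)$ to $A$ and set $\theta\leftarrow\tau\theta$
> &emsp;&emsp;**if** $|A|=B$ **then** $A\leftarrow\emptyset$
> &emsp;**end if**
> **end for**

## 3. Analysis

For a sequence $S$ of $T$ examples, the cumulative hinge loss of a mixture is

$$
L_\rho(\Theta,S)=\sum_{t=1}^T\bigl(\rho-y_tg_\Theta(\mathbf x_t)\bigr)_+ .
$$

We write $M$ for the number of margin errors of Algorithm 1. Every prediction mistake is a margin error. Throughout,

$$
\bar U^2=U^2+\delta\ln|\mathcal Z|,\qquad H=(1+C\delta)\frac{\bar U^2}{2\rho^2},\qquad C=2\cdot10^5. \tag{5}
$$

The constant $C$ has not been optimized.

### 3.1. Internal Memory

Between rounds, the algorithm keeps fewer than $B$ examples and the threshold $\theta$. Particles are not stored. The expectations in (4) are finite-dimensional integrals, and they can be evaluated by sampling. We count real arithmetic, elementary functions, kernel evaluations and Gaussian draws as unit operations.

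**Proposition 2** *Let $B<\infty$ and $0<p<1$. There is a sampling procedure that, with probability at least $1-p$, supplies valid scores $s_t$ in all rounds. It uses $O(B^2+BK)$ numbers of workspace, and its time in round $t$ is*

$$
\operatorname{poly}\Bigl(B,K,|\mathcal Z|,\frac1\epsilon,\frac1\rho,\ln\frac tp\Bigr)\cdot\exp\Bigl(O\Bigl(U^2\Bigl(\frac1\delta+\ln\frac1{\epsilon\rho}\Bigr)\Bigr)\Bigr).
$$

**Proof** After $\Omega$ is factorized, the particles can be generated one at a time, keeping only the two sums in each ratio of (4). For $1\le j\le J$ we have $\nu_j=\nu_{j-1}^2>\beta^2$, so $n_j\le\beta^{-2}+1$.

The sum of the $J+1$ ratios has absolute value at most $4(J+1)$. By Hoeffding's inequality, the mean of $\lceil32(J+1)^2\beta^{-2}\ln(2t(t+1)/p)\rceil$ fresh copies is within $\beta$ of (4), except with conditional probability at most $p/(t(t+1))$. A union bound over $t$, together with (3) and the definition of $N$, completes the proof. ∎

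For $\delta=\max\{\sqrt\rho,1/\ln(e/\rho)\}$, the exponential factor is $(e/(\epsilon\rho))^{O(U^2)}$. For bounded $U$ the time is then polynomial in all other parameters, while $1+C\delta$ still tends to 1 as $\rho\to0$.

A polynomial dependence on $U$ is unlikely to be possible. Consider a DNF formula with $n$ terms on $\{0,1\}^D$. Give each term a positive component, with $w_k$ equal to $-\ln(9n)$ times the number of its violated literals. Add one negative component with $w\equiv-\ln3$. The posterior odds are at least 3 when the formula is true and at most $1/3$ otherwise, so the probability margin is at least $1/2$. For the kernel $1+\langle\mathbf x,\mathbf x'\rangle/D$, the norm is polynomial in $n$ and $D$. Polynomial time with polynomially many mistakes would therefore learn DNF formulas efficiently. Daniely and Shalev-Shwartz (2016) give complexity-theoretic evidence against this.

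### 3.2. Mistake Bounds

We first study the votes at one instance, then a working set that is never emptied, and finally the whole algorithm. Below, $\|\cdot\|_q$ denotes the $L^q$ norm of a random variable.

**Lemma 3** *Let $(p_k)$ be a probability vector, and let $\omega,\omega'$ be independent noises of variance $\sigma\le1/800$. Put*

$$
a=\sum_kp_k(e^{|\omega_k|}-1),\qquad b=\sum_kp_k(e^{|\omega_k|}-1)^2,\qquad a'=\sum_kp_k(e^{|\omega_k|+|\omega'_k|}-1).
$$

*Then $a\le a'$, $a^2\le b$, $\mathbb Eb^2\le25\sigma^2$ and $\Pr(a'>1/3)\le e^{-1/(400\sigma)}$.*

**Proof** The first claim is immediate, and the second is Jensen's inequality.

The variable $|\omega_k|^2$ is exponential with mean $2\sigma$. For real $q\ge2$, therefore,

$$
\mathbb E|\omega_k|^q=(2\sigma)^{q/2}\,\Gamma(1+q/2)\le(\sigma q)^{q/2},
$$

because $\Gamma(1+x)\le x^x$ for $x\ge1$. If a variable $\zeta\ge0$ satisfies $\|\zeta\|_q\le c\sqrt q$ for all $q\ge2$, then $l!\ge l^{l/2}$ gives

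$$
\|e^\zeta-1\|_q\le\sum_{l\ge1}\frac{\|\zeta\|_{lq}^l}{l!}\le\sum_{l\ge1}(c\sqrt q)^l .
$$

Take $\zeta=|\omega_k|$, $c=\sqrt\sigma$ and $q=4$. Then $\|e^\zeta-1\|_4^2\le4\sigma/(1-2\sqrt\sigma)^2\le5\sigma$, and Minkowski's inequality gives $\|b\|_2\le5\sigma$.

Next take $\zeta=|\omega_k|+|\omega_k'|$, $c=2\sqrt\sigma$ and $q=1/(400\sigma)\ge2$. Then $c\sqrt q=1/10$, so $\|a'\|_q\le1/9$. Markov's inequality gives $\Pr(a'>1/3)\le3^{-q}\le e^{-q}$. ∎

The lemma averages over the components instead of taking a union bound. This is why $K$ does not appear in what follows.

**Lemma 4** *Fix $z$ and a real vector $u$, and write $F=F_z(u)$. Let $R_j$ be the level-$j$ vote at $(z,u+\omega)$, where $\omega$ is a noise of variance $\sigma_j$. Then*

*(i) $\bigl|\sum_{j=0}^J\mathbb ER_j-F\bigr|\le3\nu_J$;*

*(ii) $\mathbb ER_0^2\le F^2+\sigma_0/2+10^4\sigma_0^2$;*

*(iii) $\mathbb ER_j^2\le20\nu_j$ for $j\ge1$.*

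*Consequently, for $y\in\{-1,1\}$,*

$$
\sum_{j=0}^J\mathbb E\bigl(yR_j-\gamma_jR_j^2\bigr)\ge yF-\gamma_0F^2-\epsilon\rho+4\beta. \tag{6}
$$

**Proof** Put $p_k=e^{u_k}/\sum_le^{u_l}$ and $Z(v)=\sum_kp_ke^{v_k}$, so that $F_z(u+v)=\sum_kp_kz_ke^{v_k}/Z(v)$. For complex $v$,

$$
\sum_kp_k(e^{|v_k|}-1)\le\tfrac13\quad\Longrightarrow\quad|Z(v)|\ge\tfrac23\ \text{ and }\ |F_z(u+v)|\le2. \tag{7}
$$

No clipping takes place at such points. We use $a,b,a'$ from Lemma 3.

(i) Let $\omega$ have variance $\sigma\le1/800$, and let $E=\{a\le1/3\}$. On $E$, by (7), the function $h(t)=F_z(u+t\omega)$ is holomorphic near the closed unit disc, and $\tilde F_z(u+t\omega)=\operatorname{Re}h(t)$ on that disc.

Both $E$ and the law of $\omega$ are invariant under $\omega\mapsto t\omega$ for $|t|=1$. Averaging over the unit circle and using the mean value property gives

$$
\mathbb E[\tilde F_z(u+\omega)\mathbf 1_E]=F\Pr(E).
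$$

Thus $\psi(\sigma)=\mathbb E\tilde F_z(u+\omega)$ satisfies

$$
|\psi(\sigma)-F|\le3\Pr(E^c)\le3e^{-1/(400\sigma)}.
$$

Now $\mathbb ER_0=\psi(\sigma_0)$. For $j\ge1$ we have $\mathbb ER_j=\psi(\sigma_j)-\psi(2\sigma_j)=\psi(\sigma_j)-\psi(\sigma_{j-1})$. The sum telescopes to $\psi(\sigma_J)$.

(ii) Let $\sigma=\sigma_0$ and $d_k=p_k(z_k-F)$. Then $|d_k|\le2p_k$. The positive $d_k$ sum to $(1-F^2)/2$, and the negative ones sum to its opposite. Hence $\sum_kd_k=0$ and $\sum_kd_k^2\le1/2$. The variable $c=\sum_kd_k\omega_k$ therefore satisfies $\mathbb E|c|^2\le\sigma$, and also $|c|\le2a$.

On $E$, write $h(t)=F+ct+r(t)$, where

$$
r(t)=\frac{\sum_kd_k(e^{t\omega_k}-1-t\omega_k)+ct\,(1-Z(t\omega))}{Z(t\omega)}.
$$

This remainder vanishes to second order at $t=0$. For $x\ge0$ we have $e^x-1-x\le(e^x-1)^2/2$, and for $|t|\le1$ we have $|1-Z(t\omega)|\le a$. So on the unit disc

$$
|r(t)|\le\tfrac32(b+2a^2)\le\tfrac92b.
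$$

By Parseval's identity, the average of $(\operatorname{Re}h)^2$ over the unit circle equals $F^2+|c|^2/2$ plus half the average of $|r|^2$. Moreover,

$$
\Pr(E^c)\le81\,\mathbb Ea^4\le81\,\mathbb Eb^2\le2025\sigma^2 .
$$

Using the rotation invariance again,

$$
\mathbb ER_0^2\le F^2+\frac\sigma2+\frac{81}{8}\cdot25\sigma^2+4\cdot2025\sigma^2\le F^2+\frac\sigma2+10^4\sigma^2 .
$$

(iii) Let $\omega'$ be a second noise of variance $\sigma_j$, and condition on $\omega$. The conditional mean of $R_j$ equals that of

$$
\tilde F_z(u+\omega)-\tilde F_z(u+\omega+\omega').
$$

The event $E'=\{a'\le1/3\}$ is invariant under rotations of $\omega'$ alone. On $E'$, (7) applies to $v=\omega+t\omega'$ for all $|t|\le1$. By the mean value property in $t$, the contribution of $E'$ to the conditional mean is zero. Therefore

$$
|\mathbb E[R_j\mid\omega]|\le4\Pr(E'^c\mid\omega).
$$

The conditional variance of $R_j$ is at most $4/n_j\le4\nu_j$. Hence $\mathbb ER_j^2\le16\Pr(E'^c)+4\nu_j\le20\nu_j$.

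It remains to derive (6). We have $3\nu_J\le3\beta$ and $10^4\gamma_0\sigma_0^2\le\beta$. Since $e^{-x}\le2/x^3$ for $x>0$,

$$
\sum_{j\ge1}20\gamma_j\nu_j\le\frac{20\gamma_0}{\delta}\sum_{j\ge1}4^j\,\frac{2\delta^3}{8^{j+1}}=5\beta .
$$

The left side of (6) is thus at least $yF-\gamma_0F^2-\gamma_0\sigma_0/2-9\beta$. By (2), this equals the right side. ∎

**Theorem 5** *Let $(\mathbf x_1,y_1),\dots,(\mathbf x_m,y_m)$ be any list, and let $f_i$ be the hypothesis (4) of its first $i-1$ examples. Let $\Theta$ be admissible, and put $\mu_i=y_ig_\Theta(\mathbf x_i)$. Then*

$$
\sum_{i=1}^my_if_i(\mathbf x_i)\ \ge\ \sum_{i=1}^m(\mu_i-\gamma_0\mu_i^2)-(\epsilon\rho-3\beta)\,m-\frac{\rho H}{4\epsilon}.
$$

**Proof** For each level $j$, draw $N$ particles for the whole list. Let $\bar\Phi_i$ be their average weight after $i$ examples, and put $\Psi_j=\mathbb E\ln\bar\Phi_m$. We bound $\sum_j\Psi_j/\eta_j$ from both sides.

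*Upper bound.* We have $\bar\Phi_0=1$, and $\ln(1+x)\le x$ gives

$$
\ln\frac{\bar\Phi_i}{\bar\Phi_{i-1}}\le\eta_jy_i\,\frac{\sum_n\Phi_{i-1}^nY_i^n}{\sum_n\Phi_{i-1}^n}.
$$

The expectation of the last ratio is the $j$-th term of $f_i(\mathbf x_i)$. Summing over $i$ and $j$,

$$
\sum_{j=0}^J\frac{\Psi_j}{\eta_j}\le\sum_{i=1}^my_if_i(\mathbf x_i). \tag{8}
$$

*Change of measure.* In $\mathcal H\oplus\mathbb R^m$, the vectors

$$
\phi_i=\Bigl(\kappa(\mathbf x_i,\cdot)/X,\ \sqrt{1-\kappa(\mathbf x_i,\mathbf x_i)/X^2}\;e_i\Bigr)
$$

have Gram matrix $\Omega$. Write $\Theta=(z,w)$, and let $h_k$ be the projection of $(Xw_k,0)$ onto their span. Then $\langle h_k,\phi_i\rangle=w_k(\mathbf x_i)$ and $\sum_k\|h_k\|^2\le U^2$.

Realize the real parts in a level-$j$ particle as $\operatorname{Re}v_{ik}=\langle\xi_k,\phi_i\rangle$, where the $\xi_k$ are independent $\mathcal N(0,\sigma_j\mathbf I)$ vectors in that span. Let $P$ be the law of all the randomness of the particle. Let $Q$ be the law obtained by fixing the label vector to be $z$ and shifting each $\xi_k$ by $h_k$. Under $Q$, each $v_i$ is $w(\mathbf x_i)$ plus a noise of variance $\sigma_j$.

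The density $\lambda=dQ/dP$ is zero unless the label vector is $z$, and in that case

$$
\lambda=|\mathcal Z|\exp\Bigl(\frac1{\sigma_j}\sum_k\langle h_k,\xi_k\rangle-\frac1{2\sigma_j}\sum_k\|h_k\|^2\Bigr).
$$

Since $2\sigma_j\le\delta$ and $\sigma_j\ge\sigma_J$,

$$
\mathbb E_Q\ln\lambda\le\ln|\mathcal Z|+\frac{U^2}{2\sigma_j}\le\frac{\bar U^2}{2\sigma_j},\qquad
\mathbb E_P\lambda^2\le|\mathcal Z|\,e^{U^2/\sigma_J}.
$$

*Lower bound.* Let $\lambda^n$ be the density at the $n$-th particle, and let $\bar\lambda$ be the average of these values. With the convention $0\ln0=0$, the log-sum inequality gives

$$
\bar\lambda\ln\bar\Phi_m\ge\frac1N\sum_n\lambda^n\ln\frac{\Phi_m^n}{\lambda^n}+\bar\lambda\ln\bar\lambda .
$$

Since $\mathbb E\bar\lambda=1$, the last term has nonnegative expectation by Jensen's inequality. Hence

$$
\mathbb E[\bar\lambda\ln\bar\Phi_m]\ge\mathbb E_Q\ln\Phi_m-\frac{\bar U^2}{2\sigma_j}.
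$$

By the choice of $N$,

$$
\mathbb E|\bar\lambda-1|\le\sqrt{\mathbb E_P\lambda^2/N}\le\frac{\beta}{8(J+1)}.
$$

Also $|\ln\bar\Phi_m|\le8\eta_jm$, because $|\ln(1+x)|\le2|x|$ for $|x|\le1/2$. Removing the factor $\bar\lambda$ therefore costs at most $\eta_jm\beta/(J+1)$.

For $|x|\le4\eta_j$,

$$
x-\ln(1+x)=\int_0^x\frac{s\,ds}{1+s}\le\frac{x^2}{2(1-4\eta_j)}\le\frac{\gamma_j}{\eta_j}x^2 .
$$

Applying this to every factor of $\Phi_m$ yields

$$
\frac{\Psi_j}{\eta_j}\ge\sum_{i=1}^m\mathbb E_Q\bigl(y_iY_i-\gamma_jY_i^2\bigr)-\frac{\bar U^2}{2\sigma_j\eta_j}-\frac{m\beta}{J+1}.
$$

Sum over $j$, and use (6) with $u=w(\mathbf x_i)$ for each $i$. We obtain

$$
\sum_{j=0}^J\frac{\Psi_j}{\eta_j}\ge\sum_{i=1}^m(\mu_i-\gamma_0\mu_i^2)-(\epsilon\rho-3\beta)m-\frac{\bar U^2}{2}\sum_{j=0}^J\frac1{\sigma_j\eta_j}. \tag{9}
$$

*The last sum.* Summing two geometric series,

$$
4\epsilon\rho\sum_{j=0}^J\frac1{\sigma_j\eta_j}
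\le4\epsilon\rho\Bigl(\frac{1+\delta}{2\sigma_0\gamma_0}+\frac{16}{\sigma_J}\Bigr)
=(1+\delta)(1+20800\,\delta)+\frac{64\epsilon\rho}{\sigma_J}.
$$

We have $\epsilon\rho/\delta\le\delta$. From (3) and $\ln x\le(3/e)x^{1/3}$, we also have $\epsilon\rho\ln(1/\beta)\le3\sqrt\rho\le3\delta$. So (3) gives $\epsilon\rho/\sigma_J\le2400\,\delta$, and the right side above is at most

$$
1+41601\,\delta+153600\,\delta\le1+C\delta .
$$

The term subtracted last in (9) is therefore at most $(1+C\delta)\bar U^2/(8\epsilon\rho)=\rho H/(4\epsilon)$. Together with (8), this proves the theorem. ∎

We now allow the working set to be emptied. This gives the main result.

**Theorem 6** *For every sequence $S$ and every admissible mixture $\Theta$, Algorithm 1 stores at most $B$ examples and satisfies*

$$
M\le\frac{\dfrac1\rho\Bigl(L_\rho(\Theta,S)+\dfrac{\rho_0}{1-\tau}\Bigr)+\dfrac{H}{4\epsilon}}{1-\epsilon-\dfrac{H}{4\epsilon B}}, \tag{10}
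$$

*provided the denominator is positive. Here $H$ is given by (5). In particular, $H=(1+C\sqrt\rho)\,U^2/(2\rho^2)$ when $|\mathcal Z|=1$ and $\delta=\sqrt\rho$, whatever the number of components.*

**Proof** Split the rounds into epochs, ending an epoch whenever $A$ is emptied. Consider an epoch with $m$ margin errors. Let $L_e$ be the hinge loss of $\Theta$ on these examples, and let $\theta_e$ be the sum of the thresholds in force when they occurred.

Apply Theorem 5 to the list of these examples. Its hypotheses $f_i$ are exactly the ones used by the algorithm, so

$$
\sum_iy_if_i(\mathbf x_i)\le\theta_e+\beta m .
$$

For every $\mu\in[-1,1]$,

$$
\mu-\gamma_0\mu^2\ge\rho-\gamma_0\rho^2-(1+\gamma_0)(\rho-\mu)_+ .
$$

For $\mu\ge\rho$, this holds because the left side is increasing on $[-1,1]$. For $\mu<\rho$, the left side equals $\rho-\gamma_0\rho^2-(\rho-\mu)(1-\gamma_0(\rho+\mu))$, and $\rho+\mu\ge-1$.

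Theorem 5 now gives

$$
\theta_e+(1+\gamma_0)L_e+\frac{\rho H}{4\epsilon}\ge m\bigl((1-\epsilon)\rho-\gamma_0\rho^2+2\beta\bigr)\ge m(1+\gamma_0)(1-\epsilon)\rho ,
$$

where the second step uses $\gamma_0\rho^2\le\gamma_0\rho\le\beta$. Dividing by $(1+\gamma_0)\rho$, we find

$$
(1-\epsilon)\,m\le\frac{L_e+\theta_e}{\rho}+\frac{H}{4\epsilon}. \tag{11}
$$

There are at most $M/B+1$ epochs. The losses $L_e$ sum to at most $L_\rho(\Theta,S)$, and the $\theta_e$ sum to at most $\rho_0/(1-\tau)$. Adding (11) over the epochs and solving for $M$ gives (10). ∎

For $\Lambda\ge0$, let $M^*(\Lambda,H)$ be the largest solution of $M=\Lambda+\sqrt{HM}$. It satisfies

$$
H\le M^*(\Lambda,H)\le\Lambda+\sqrt{H\Lambda}+H .
$$

**Corollary 7** *Let $\rho_0=0$, and let $\Theta$ be admissible.*

*(a) Suppose $L_\rho(\Theta,S)\le\rho\Lambda$, and put $M^*=M^*(\Lambda,H)$. If $\epsilon=\frac12\sqrt{H/M^*}$ and $B>M^*$, then $M\le M^*$. In particular, $M\le H$ when $\Lambda=0$.*

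*(b) If $H<B<\infty$ and $\epsilon=\frac12\sqrt{H/B}$, then on every sequence*

$$
M\le\frac{L_\rho(\Theta,S)/\rho+\frac12\sqrt{HB}}{1-\sqrt{H/B}}.
$$

**Proof** In (a), we have $\Lambda+H/(4\epsilon)=(1-\epsilon)M^*$. By (11), the first epoch has at most $M^*<B$ margin errors, so it never ends. Part (b) follows by substitution in (10). ∎

Part (b) has the form of the Ahpatron bound, for a comparison class that contains all mixtures. The relation to (1) is as follows.

**Corollary 8** *Let $G>0$ and $2\rho'-X^2-G^2/B>0$. For every $\alpha>0$, the parameters of Algorithm 1 can be chosen so that, for every sequence and every $g\in\mathcal H$ with $\|g\|\le G$,*

$$
M\le(1+\alpha)\,\frac{G^2+2L'+\frac{2\rho_0}{1-\tau}}{2\rho'-X^2-G^2/B},\qquad L'=\sum_t(\rho'-y_tg(\mathbf x_t))_+ .
$$

*Here the initial threshold $\rho_0$ is measured on the scale of $g$.*

**Proof** Take $c$ and $s$ from Lemma 1. Use $\mathcal Z=\{(1,-1)\}$, $U=\sqrt2\,sXG$, $\delta=\sqrt\rho$, $\epsilon=X^2/(2\rho')$ and the initial threshold $s\rho_0$. Put $c'=(1+C\sqrt\rho)c^2\ge c$. Then $H/(4\epsilon)=c'G^2/(2\rho')$, and (10) gives

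$$
M\le c'\,\frac{G^2+2L'+\frac{2\rho_0}{1-\tau}}{2\rho'-X^2-c'G^2/B}
$$

whenever the denominator is positive. Since $c'\to1$ as $\rho\to0$, a sufficiently small $\rho$ proves the claim. ∎

With $B=\infty$, CMV stores one example per margin error, while NOCApm creates one component per margin error and possibly more. Corollary 8 then gives the first term of (1) alone, up to the factor $1+\alpha$. This two-component case is also within reach of the Perceptron. We include it to show that the extension to mixtures gives up nothing in the original bound.

Theorem 5 also permits a direct comparison with Rakhlin et al. (2015). Take $\rho=\delta=1$ and $|\mathcal Z|=1$, so that $\beta=\gamma_0$. Let the $y_t$ be independent uniform signs, with $\mathbf x_t$ any function of $y_1,\dots,y_{t-1}$. Then $\sum_ty_tf_t(\mathbf x_t)$ has mean zero. Choosing $\epsilon=\frac12\sqrt{H/T}$ when $T\ge H$ gives

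$$
\mathbb E\sup_{\Theta\text{ admissible}}\ \sum_{t=1}^Ty_tg_\Theta(\mathbf x_t)\le\sqrt{HT}=O(U\sqrt T).
$$

The same bound is trivial when $T<H$. For this class, both the factor $\sqrt K$ and the factor $\log^{3/2}T$ are removed.

## 4. Comparisons

We compare the bound first with the best possible one, and then with the bounds available for kernel algorithms. Both comparisons are proved, and no experiments are reported.

### 4.1. The optimal number of mistakes

Consider the linear kernel on the unit ball of $\ell_2$. Take all sequences for which some mixture with at most $K$ components has $\|\Theta\|\le U$ and $L_\rho(\Theta,S)\le\rho\Lambda$. Let $\mathrm{Opt}$ be the least number of mistakes that a deterministic learner with unlimited memory and time can guarantee on these sequences.

**Theorem 9** *Let $0<\rho\le1/2$, $\Lambda\ge0$ and $2\le K\le e^{U^2}$. Then*

$$
\lfloor M^*(\Lambda,H_-)\rfloor\le\mathrm{Opt}\le M^*(\Lambda,H_+),
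$$

*where*

$$
H_-=\frac{U^2}{2\operatorname{artanh}^2\rho},\qquad H_+=(1+C\sqrt\rho)(1+4\sqrt\rho)\frac{U^2}{2\rho^2}.
$$

**Proof** For the upper bound, apply Corollary 7(a) with $\delta=\sqrt\rho$ and $\ln|\mathcal Z|\le2\ln(K+1)\le4U^2$.

The lower bound is the classical argument with orthogonal instances. Put $M^*=M^*(\Lambda,H_-)$, $n=\lfloor M^*\rfloor$ and $s=\sqrt{H_-/M^*}\le1$. Present $e_1,\dots,e_n$, and give each the label opposite to the prediction. Take $z=(1,-1)$ and

$$
w_1=-w_2=s\operatorname{artanh}(\rho)\sum_{t\le n}y_te_t .
$$

This is the classifier of two equally weighted Gaussians with identity covariance and opposite means. Its squared norm is $2ns^2\operatorname{artanh}^2\rho\le U^2$. By concavity of $\tanh$ on $[0,\infty)$, each example has probability margin at least $s\rho$. Hence

$$
L_\rho(\Theta,S)/\rho\le n(1-s)\le M^*-\sqrt{H_-M^*}=\Lambda .
$$

The learner has made $n$ mistakes. ∎

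We have $H_+/H_-=1+O(\sqrt\rho)$. The function $M^*$ is increasing in both arguments and homogeneous of degree one, and $M^*-\Lambda=\sqrt{HM^*}$. Up to rounding, Theorem 9 therefore determines both $\mathrm{Opt}$ and its excess over $\Lambda$ within a factor $1+O(\sqrt\rho)$. This is uniform in $U$, $\Lambda$ and $K$ over the stated range. At a given norm, exponentially many components cost asymptotically no more mistakes than two.

### 4.2. Kernel mistake bounds

For a kernel bounded by $X^2$, a function $g$ in its space and a margin $\rho'$, put $V=X\|g\|/\rho'$. Since $2\rho'-X^2\le\rho'^2/X^2$, the bound (1) is at least $V^2+L'/\rho'$. The Perceptron and Forgetron bounds are also at least this large.

The next result shows that no choice of kernel keeps this quantity small for all Gaussian mixtures. Its second part is a standard orthogonality argument about parities; see Ben-David et al. (2002) and Forster (2002) for such limits on embeddings.

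**Theorem 10** *Let $1\le n\le D$. For $\mathcal I\subseteq\{1,\dots,D\}$ with $|\mathcal I|=n$, consider the equally weighted mixture of Gaussians with covariance $\mathbf I/(4n)$, means $(k/n)\mathbf 1_{\mathcal I}$ and labels $(-1)^k$, for $k=0,\dots,n$. Label each point of $\{0,1\}^D$ by its more probable class.*

*(a) Without knowing $\mathcal I$, Algorithm 1 with a budget $O(n^4D)$ makes $O(n^4D)$ mistakes on every sequence with these labels.*

*(b) For every kernel on $\{0,1\}^D$ there is an $\mathcal I$ with the following property. On every sequence of length $T$ made of one or more complete passes through the cube, all $g$ and $\rho'>0$ satisfy*

$$
\frac{L'}{\rho'}\ge T\Bigl(1-V\binom Dn^{-1/2}\Bigr),\qquad\text{and hence}\qquad V^2+\frac{L'}{\rho'}\ge\frac14\binom Dn .
$$

**Proof** (a) Let $s=\sum_{i\in\mathcal I}x_i$. Up to a term common to all components, the logarithm of the $k$-th component is

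$$
w_k(\mathbf x)=4ks-2k^2=2s^2-2(k-s)^2 .
$$

Relative to the component $k=s$, the others have total mass at most $2\sum_{l\ge1}e^{-2l^2}<1/3$. The label is therefore the parity $\chi_{\mathcal I}(\mathbf x)=(-1)^s$, and the probability margin is at least $1/2$.

For the kernel $1+\langle\mathbf x,\mathbf x'\rangle/D$ we have $X^2=2$ and

$$
\|w_k\|^2\le4k^4+16k^2nD\le20n^3D .
$$

As $w_0=0$, this gives $\|\Theta\|^2\le40n^4D$. Apply Corollary 7(a) with $\Lambda=0$, $\rho=1/2$, $\delta=1$ and $|\mathcal Z|=1$.

(b) Let $\mathbf x$ be uniform on the cube, and put $\varphi_{\mathcal I}=\mathbb E[\chi_{\mathcal I}(\mathbf x)\kappa(\mathbf x,\cdot)]$. The parities are orthonormal, so Bessel's inequality gives

$$
\sum_{\mathcal I}\|\varphi_{\mathcal I}\|^2\le\mathbb E\,\kappa(\mathbf x,\mathbf x)\le X^2 .
$$

Some $\mathcal I$ of size $n$ thus has $\|\varphi_{\mathcal I}\|\le X\binom Dn^{-1/2}$. For this set,

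$$
L'\ge T\bigl(\rho'-\langle g,\varphi_{\mathcal I}\rangle\bigr)\ge T\rho'\Bigl(1-V\binom Dn^{-1/2}\Bigr).
$$

If $V^2<\frac14\binom Dn$, it follows that $L'/\rho'\ge T/2\ge\frac12\binom Dn$. ∎

For $n=\lfloor D/2\rfloor$, our bound is $O(D^5)$ with a budget $O(D^5)$, however long the sequence is. For every kernel, some mixture in this family makes (1) at least $2^D/(4(D+1))$. The bounds of the Forgetron, the Randomized Budget Perceptron and the Ahpatron require $V^2\le B+1$. Unless their budget is exponential in $D$, every comparator they admit has $L'/\rho'\ge T/2$.

This example only separates the probability margin from kernel margins, since a finite family can also be learned by halving. Theorem 6 needs neither a finite family nor a finite dimension.

## 5. Conclusion and Discussion

The Perceptron mistake bound extends from a single kernel function to labelled mixtures under the probability margin, on a fixed budget and with the loss of only a factor $1+O(\sqrt\rho)$ in the squared norm. The result contains the bound of Chi et al. (2011) without its term in $K_{\max}$, and its leading constant is optimal. The dimension affects it only through the norm of the mixture.

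The gain is in the number of mistakes, not in speed. CMV is a different algorithm from NOCApm: it stores examples, predicts by a vote rather than by one mixture, and takes time exponential in $U^2$. It must be given $U$ and $\rho$. Because $C$ is large, the sharpness of the constant is an asymptotic statement for small $\rho$. For moderate margins, the bound is optimal only up to an absolute factor. The exact constant at a fixed margin remains open.
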